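# COVERING AN EQUILATERAL TRIANGLE WITH A TRIANGULAR NUMBER OF MINIMUM-RADIUS IDENTICAL BALLS, AND A SHARP PERIMETER TERM FOR PLANAR COVERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that if $m$ unit balls cover an equilateral triangle $\Delta$ in the plane, then $\frac{3\sqrt3}{2}m\ge \operatorname{Vol}(\Delta)+\frac14\operatorname{Per}(\Delta)$. This is a covering counterpart of Oler's packing theorem for the triangle. It follows that, for every $k$, the minimum radius of $k(k+1)/2$ identical balls covering the triangle of side one is $1/(\sqrt3k)$, and we show that the optimal covering is unique. For a bounded region $A$ with piecewise $C^2$ boundary and no cusps, we prove that the optimal radius for $m$ balls is at least
$$\Big(\frac{2\operatorname{Vol}(A)}{3\sqrt3\,m}\Big)^{1/2}+\frac{\operatorname{Per}(A)}{12\sqrt3\,m}-o\Big(\frac1m\Big).$$
The constant in the second term is best possible. Among simply connected regions of this class, it is attained exactly by the polygons whose angles are multiples of $60^\circ$. The proofs rest on an explicit antisymmetric function on the edges of the Delaunay triangulation, and use no computer calculations.

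**Keywords:** Covering problem, equilateral triangle, Delaunay triangulation, asymptotic expansion.

**AMS subject classification:** 52C15, 52A40, 49Q10

## 1. Introduction.

This work concerns the smallest radius $r_m(A)$ for which $m$ identical balls cover a given region $A\subset\mathbb R^2$. Birgin, Laurain, Massambone, and Santana [2, 3] showed how shape derivatives can be used to compute good coverings of very general regions. Such computations give upper bounds on $r_m(A)$. To certify a covering one needs a matching lower bound, and for regions such as a ball, a square, or a triangle these have been available only for small $m$; see, for instance, [5, 9].

The equilateral triangle is a standard test case, studied by Melissen [9] and Nurmela [10]. When $m=k(k+1)/2$, the conjectured optimum is a piece of the hexagonal covering of the plane. To our knowledge, its optimality had been proved only for $k\le4$. The analogous packing problem was solved for all $k$ by Oler [11], through an inequality involving area and perimeter. Folkman and Graham [6] proved that inequality using triangulations, and a recent refinement for the triangle is given in [14].

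For large $m$, Kershner's theorem [8] gives the leading term of $r_m(A)$, and L. Fejes Tóth proved the area bound $\frac{3\sqrt3}{2}m\,r_m(A)^2\ge\operatorname{Vol}(A)$ for convex polygons with at most six sides [4]. Verblunsky [13] showed that the boundary of a square forces an additional term of the order of its side, and Tron [12] gave bounds of this kind for rectangles. Birgin, Gardenghi, and Laurain [1] obtained upper and lower bounds on $r_m(A)$ for a class of nonsmooth regions and expanded them as $m\to\infty$. These results do not determine the coefficient of the second term.

In the present work we prove a sharp area–perimeter inequality for coverings of the equilateral triangle, which settles the case of every triangular number. We then find the best constant in the perimeter term for piecewise $C^2$ regions without cusps. For polygons whose sides follow the three directions of a hexagonal lattice, this gives the exact two-term expansion of $r_m(A)$.

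The main difficulty is that the optimal covering is not optimal cell by cell. The row of balls next to a side becomes more efficient when it is compressed, and the cost of the compression may be paid far from that side. We transport this gain into the interior. Each Delaunay edge is a diagonal of a rhombus with unit sides. When all Delaunay triangles are acute with circumradius one, these rhombi form a tiling, and side directions are preserved along strips of rhombi, the *train tracks* of [7]. In general the directions turn, and turning costs area. We use the turning angles to define transfers between neighboring cells, weighted by the distances to the sides of the triangle.

The paper is organized as follows. Section 2 states the results. Section 3 proves the inequality for the triangle. Section 4 treats the asymptotic behavior for general regions. The last section contains conclusions and open questions.

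**Notation.** Balls are closed. Area and perimeter are denoted by $\operatorname{Vol}$ and $\operatorname{Per}$. We write $e(\theta):=(\cos\theta,\sin\theta)$ and $t_+:=\max\{t,0\}$. The largest area of a triangle inscribed in a unit circle is $\tau:=3\sqrt3/4=1.29903\ldots$.

## 2. The problem and the main results.

Divide an equilateral triangle into $k^2$ congruent equilateral triangles. The balls circumscribed about the $k(k+1)/2$ small triangles that point the same way as the large one cover it. We call this the *standard covering*.

**Theorem 2.1.** *If $m$ unit balls cover an equilateral triangle $\Delta$, then*
$$2\tau m\ \ge\ \operatorname{Vol}(\Delta)+\tfrac14\operatorname{Per}(\Delta).\tag{2.1}$$
*Equality holds if and only if $\Delta$ has side $\sqrt3k$ for an integer $k$ and the balls form the standard covering.*

For a triangle of side $\sqrt3s$, inequality (2.1) reads $m\ge s(s+1)/2$. Hence the triangle $\Delta_1$ of side one satisfies
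$$r_m(\Delta_1)\ge\frac{1+\sqrt{8m+1}}{4\sqrt3\,m}\quad\text{for all }m,\qquad r_{k(k+1)/2}(\Delta_1)=\frac1{\sqrt3\,k}\quad\text{for all }k.$$

Inequality (2.1) fails for some other regions, such as a unit ball. It remains true asymptotically in the following class.

**Assumption 2.2.** The set $A$ is the closure of a nonempty bounded open set. Its boundary consists of finitely many disjoint simple closed curves, each made of finitely many $C^2$ arcs that meet without cusps.

**Theorem 2.3.** *Suppose that Assumption 2.2 holds, and let*
$$\Lambda_m(A):=m\left[r_m(A)-\Big(\frac{2\operatorname{Vol}(A)}{3\sqrt3\,m}\Big)^{1/2}\right].$$

*(a) We have $\liminf_{m\to\infty}\Lambda_m(A)\ge \operatorname{Per}(A)/(12\sqrt3)$.*

*(b) If equality holds in (a), then every boundary curve of $A$ is a polygon whose angles are multiples of $\pi/3$.*

*(c) If $\partial A$ consists of segments parallel to the sides of one equilateral triangle, then $\Lambda_m(A)\to\operatorname{Per}(A)/(12\sqrt3)$.*

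Part (c) applies, for instance, to the equilateral triangle and the regular hexagon, while the inequality in (a) is strict for the square and the ball. Thus the second term of $r_m(A)$ is not a universal multiple of the perimeter.

## 3. Proof of the inequality for the triangle.

Let $\Delta$ have side $\sqrt3s$ and put $K:=\frac32(s+1)$. Let $y_1,y_2,y_3$ be the affine functions that give the distances to the sides on $\Delta$, so that
$$y_1+y_2+y_3=K-\tfrac32.\tag{3.1}$$
We cut $\Delta$ into tiles of three kinds, prove an inequality for each kind, and add them up.

### 3.1. Decomposition of the triangle.

Call a covering by unit balls *generic* if its centers are distinct interior points of $\Delta$, no point of $\Delta$ has four nearest centers, no point of $\partial\Delta$ has three, and no vertex has two.

**Lemma 3.1.** *A generic covering determines an edge-to-edge tiling of $\Delta$ by*

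1. *triangles $T$ whose vertices are centers, with circumradius at most one and circumcenter in $\Delta$;*
2. *trapezoids $Z$ spanned by two centers and their projections on a side, the two centers being at the same distance, at most one, from a point of that side;*
3. *three quadrilaterals $H$, each spanned by a vertex of $\Delta$, a center within distance one of it, and the projections of this center on the two adjacent sides.*

*Let $w$ be the length of the part of a tile on $\partial\Delta$, and define*
$$D(T):=\tau-\operatorname{Vol}(T),\quad E(Z):=\operatorname{Vol}(Z)+\tfrac w4-\tau,\quad E(H):=\operatorname{Vol}(H)+\tfrac w4-\tfrac23\tau.$$
*Then*
$$2\tau m-\operatorname{Vol}(\Delta)-\tfrac14\operatorname{Per}(\Delta)=\sum D(T)-\sum E(Z)-\sum E(H).\tag{3.2}$$

*Proof.* Take the orbit of the centers under the group generated by the reflections in the sides. The orbit points nearest to $p\in\Delta$ are the images of the centers nearest to $p$ under the stabilizer of $p$. Hence a Delaunay cell with circumcenter $p$ is a triangle if $p$ is interior, a symmetric trapezoid if $p$ is on an open side, and a hexagon if $p$ is a vertex. Each cell lies in the interior of the union of the copies of $\Delta$ containing its circumcenter, so no other cell meets $\Delta$. Intersecting the cells with $\Delta$ gives the tiling.

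The angles of a tile at the centers add up to $\pi$ for $T$ and $Z$, and to $2\pi/3$ for $H$. Thus $2m=\#\{T\}+\#\{Z\}+2$, which gives (3.2). ∎

We have $D(T)\ge0$, with equality only for the equilateral triangle of side $\sqrt3$. However, $E(Z)$ can be positive.

### 3.2. Construction of the edge function.

Let $\Gamma$ be the odd $2\pi$-periodic function given by
$$\Gamma(\theta):=\tfrac32\sin\theta\,\sin(\tfrac\pi6-\theta)\ \text{ on }[0,\tfrac\pi6],\qquad\Gamma:=0\ \text{ on }[\tfrac\pi6,\pi].$$
Its maximum is $\mu:=\Gamma(\pi/12)=0.10048\ldots$, and
$$0\le\Gamma(\theta)\le\tfrac34\min\{\sin\theta,\ \theta(1-\sqrt3\,\theta)\}\quad\text{on }[0,\tfrac\pi6].\tag{3.3}$$
Define $g(\theta):=\frac32\sin(\frac\pi6-2|\theta|)$ for $|\theta|\le\pi/12$ and $g:=0$ on the rest of $\mathbb R$. Then $g=(\Gamma')_+$ on $[-\pi,\pi]$, $\int g=2\mu$, and $g<3/4$ except at $0$. Let $\tilde g$ equal $g$ on $[0,\infty)$ and zero elsewhere.

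A vector $z$ with $0<\|z\|\le2$ can be written as $e(\alpha)+e(\beta)$, uniquely up to order. Given an affine function $y$ with gradient $e(\varphi)$, put
$$F_\varphi(z):=\Gamma(\alpha-\varphi)+\Gamma(\beta-\varphi),\qquad\omega:=(y-\tfrac12)_+,$$
and define
$$U_y(c,c'):=\omega(c)F_\varphi(c-c')-\omega(c')F_\varphi(c'-c).\tag{3.4}$$
This function is antisymmetric. For any antisymmetric function $U$, let $U(\partial T)$ denote its sum over the counterclockwise edges of $T$.

### 3.3. Estimate on the triangles.

Let $T$ have circumcenter $O$, circumradius $R\le1$, counterclockwise vertices $c_j=O+Re(\nu_j)$, and angles $\gamma_j$. Indices are taken modulo $3$. Write the length of the side opposite $c_j$ as $2\sin a_j$ with $0<a_j\le\pi/2$. Since $\sin a_j=R\sin\gamma_j$, we have $a_j\le\gamma_j$. Define three arcs of directions $I_j=[p_j,q_j]$ by
$$p_j:=\nu_j-(\gamma_{j+1}-a_{j+1}),\qquad q_j:=\nu_j+(\gamma_{j+2}-a_{j+2}).$$
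Their lengths $b_j:=q_j-p_j$ are the turning angles mentioned in the introduction. From $\nu_{j+1}=\nu_j+2\gamma_{j+2}$ we see that the gap from $I_j$ to $I_{j+1}$ has length $2a_{j+2}$, and that
$$c_{j+1}-c_j=e(p_{j+1})-e(q_j),\qquad\gamma_j+a_{j+1}+a_{j+2}=\pi-b_j.\tag{3.5}$$
Moreover,
$$\operatorname{Vol}(T)=2\sin\gamma_j\sin a_{j+1}\sin a_{j+2}.\tag{3.6}$$

**Lemma 3.2.** *For each $j$,*
$$D(T)\ge\tfrac34\min\{b_j,\tfrac\pi6\}+\sin\gamma_j\,\big(1-\cos(a_{j+1}-a_{j+2})\big).\tag{3.7}$$
*If $b_j\le0.402$, $i\ne j$, and $v:=\frac{5\pi}6-2a_i-b_j$, then also*
$$D(T)\ge0.079+0.65\,b_j-0.262\,v.\tag{3.8}$$

*Proof.* Write $b=b_j$. By (3.5) and (3.6), the sum of $\operatorname{Vol}(T)$ and the last term of (3.7) is
$$2\sin\gamma_j\sin^2\tfrac{\pi-b-\gamma_j}2\le2\sin^3\tfrac{\pi-b}3.$$
The right side decreases with $b$. The function $\tau-2\sin^3\frac{\pi-b}3-\frac34b$ vanishes at $0$, and its derivative is $\frac12\cos\frac{\pi-b}3+\frac12\cos b-\frac34$. This derivative is concave on $[0,\pi/6]$, zero at $0$, and positive at $\pi/6$. This proves (3.7).

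Next write $a=a_i$. Again by (3.5) and (3.6),
$$\operatorname{Vol}(T)\le\sin a\,(1+\cos(a+b))=\sin a+\tfrac12\sin(2a+b)-\tfrac12\sin b.$$
We insert $\sin b\ge0.97b$ and the tangent-line bounds
$$\sin a\le\sin70^\circ+\cos70^\circ\Big(\frac\pi{36}-\frac{v+b}2\Big),\qquad\sin(2a+b)\le\frac12+\frac{\sqrt3}2v.$$
The last bound is valid on the whole range $0\le2a+b\le\pi+0.402$. We get $D(T)\ge0.0794+0.65b-\frac12(\cos30^\circ-\cos70^\circ)v$. The coefficient of $-v$ is $0.262002\ldots$ and $|v|<3$, so (3.8) follows. ∎

**Lemma 3.3.** *If $I$ is an interval of length $b$ and $v<\pi/12$, then*
$$\int_I\big(g(\theta)+\tilde g(\theta-v)\big)\,d\theta\le0.078+0.65\,b-0.262\,v.$$

*Proof.* It suffices to bound $\int_{\mathbb R}(g(\theta)+\tilde g(\theta-v)-0.65)_+\,d\theta$ by $0.078-0.262v$. On its support, $g(\theta)\le0.76-2.8|\theta|$. The set where only one summand is nonzero therefore contributes at most $3(0.11)^2/5.6<0.0065$. With $\varepsilon:=0.87/2.8$, the rest contributes at most
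$$J(v):=2.8\int_0^\infty(\varepsilon-|t+v|-t)_+\,dt.$$
For $0\le v\le\pi/12$ we have $J(v)=0.7(\varepsilon-v)^2$. The convex function $J(v)+0.262v$ is less than $0.071$ at both endpoints. For $-\varepsilon\le v\le0$ we have $J(v)=0.7(\varepsilon-|v|)(\varepsilon+3|v|)$, so
$$J(v)+0.262v\le0.0676+0.173|v|-2.1v^2<0.0712.$$
For $v<-\varepsilon$ we have $J(v)=0$. ∎

**Theorem 3.4.** *Let $y$ be affine with unit gradient. Suppose that $T$ has circumradius at most one, and that $y\ge0$ at its vertices and its circumcenter $O$. Then*
$$U_y(\partial T)\le\big(y(O)+\tfrac12\big)D(T),$$
*and the inequality is strict if $D(T)>0$.*

*Proof.* Rotate so that $\nabla y=e(0)$. Put $S:=U_y(\partial T)$, $D:=D(T)$, $\bar\omega:=y(O)+\frac12$, and $\omega_j:=\omega(c_j)\in[0,\bar\omega]$. By (3.4) and (3.5), $S=\sum_j(X_j+Y_j)$, where
$$X_j:=\omega_j\big(\Gamma(q_j)-\Gamma(p_j)\big),\qquad Y_j:=\omega_{j+1}\Gamma(\pi-q_j)-\omega_{j-1}\Gamma(\pi-p_j).$$
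The term $X_j$ can be positive only if $I_j$ meets $P_0:=(-15^\circ,15^\circ)$. The term $Y_j$ can be nonzero only if $I_j$ has an endpoint in $P_1:=(150^\circ,210^\circ)$. We suppose that $S>0$ and $S\ge\bar\omega D$, and derive a contradiction.

*Reduction to two arcs.* Each of the six endpoints contributes at most $\bar\omega\mu$ to $S$, so $D\le6\mu$. By (3.6), $2\sin a_j\ge\tau-6\mu$, and all gaps exceed $40^\circ$. Thus at most one arc meets $P_0$, and $\sum X_j\le2\mu\bar\omega$.

If two arcs meet $P_1$, then $P_1$ contains exactly one gap, of length $2a<\pi/3$. Only the endpoints of this gap can contribute positively to $\sum Y_j$. Since $\Gamma$ is $\frac34$-Lipschitz and vanishes at $\pm\pi/6$,
$$S/\bar\omega\le2\mu+\tfrac34\big(\tfrac\pi3-2a\big)<\tau-2a\le D,$$
a contradiction. So at most one arc meets $P_1$. Its two endpoints cannot both contribute positively to $Y_j$, since its length would then exceed $300^\circ$. Hence $\sum Y_j\le\mu\bar\omega$ and $D\le3\mu<\pi/8$. Now (3.7) gives
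$$\tfrac34b_j\le D,\qquad b_j\le4\mu<0.402\qquad(j=1,2,3).\tag{3.9}$$

A positive $X_j$ is less than $\frac34b_j\bar\omega\le\bar\omega D$, so some $Y_j$ is positive. Reflecting $T$ in a line parallel to $\nabla y$ leaves $S$ unchanged. We may thus assume that $Y_1>0$ and $q_1=\pi-\theta$ with $0<\theta<\pi/6$. Then $Y_2=Y_3=0$, the arc $I_1$ misses $P_0$, and
$$Y_1=\omega_2\Gamma(\theta)-\omega_3\Gamma(\theta+b_1),\qquad\Gamma(\theta+b_1)\ge0.$$
The symmetry $\Gamma(\frac\pi6-t)=\Gamma(t)$ on $[0,\frac\pi6]$ gives
$$\Gamma(\theta)-\Gamma(\theta+b_1)\le\int_{I_1}\tilde g\big(t-\tfrac{5\pi}6\big)\,dt.\tag{3.10}$$
Also, by (3.5),
$$y(c_2)-y(c_3)=2\sin a_1\sin\zeta,\qquad\zeta:=p_3-a_1\equiv a_3-\gamma_2-\theta\pmod{2\pi}.\tag{3.11}$$

*Case 1: no arc meets $P_0$.* Then
$$S\le Y_1=\omega_3\big(\Gamma(\theta)-\Gamma(\theta+b_1)\big)+(\omega_2-\omega_3)\Gamma(\theta).$$
Put $\delta:=a_3-a_2$. Since all $a_j>20^\circ$, we have $-\pi<a_3-\gamma_2-\theta\le\delta-\theta\le\pi/2$. If $\omega_2>\omega_3$, then (3.3) and (3.11) yield
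$$(\omega_2-\omega_3)\Gamma(\theta)\le\tfrac32\sin a_1\sin(\delta-\theta)\sin\theta\le\tfrac34\sin\gamma_1(1-\cos\delta).$$
Furthermore, $R^2\ge1-3\mu/\tau>3/4$ and $0<\pi-\nu_1<54^\circ$. Therefore $y(O)\ge R\cos(\pi-\nu_1)>\frac12$, so $\bar\omega>1$. By (3.7),
$$S\le\tfrac34b_1\bar\omega+\tfrac34\sin\gamma_1(1-\cos\delta)\le\bar\omega D.$$
Equality throughout requires $b_1=\delta=0$, and then $S\le0$. This is a contradiction.

*Case 2: $I_2$ meets $P_0$.* Then $2a_3+b_2=q_2-q_1>165^\circ$. Applying (3.8) with $v<-\pi/12$, and using (3.9), we get
$$D\ge0.147+0.65\,b_2>\mu+\tfrac34b_2\ge S/\bar\omega,$$
a contradiction.

*Case 3: $I_3$ meets $P_0$.* We may take $-39^\circ<p_3<15^\circ$. Then $-\pi<\zeta<0$, and (3.11) gives $\omega_2\le\omega_3$. Hence $Y_1\le\omega_2(\Gamma(\theta)-\Gamma(\theta+b_1))$. Let
$$b:=\max\{b_1,b_3\},\qquad I:=[q_3-b,q_3],\qquad v:=\tfrac{5\pi}6-2a_2-b.$$
Since $I_3\subset I$ and $I_1\subset I+2a_2+b$, inequality (3.10) gives
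$$S/\bar\omega\le\int_I\big(g(t)+\tilde g(t-v)\big)\,dt.$$
In particular $b>0$. If $v\ge\pi/12$, the two supports do not overlap, and the integral is less than $\frac34b\le D$. If $v<\pi/12$, it is less than $D$ by Lemma 3.3 and (3.8). This is the final contradiction. ∎

### 3.4. Estimates along the boundary.

In this subsection $K\ge5.9$. Put $U:=U_{y_1}+U_{y_2}+U_{y_3}$ and
$$V(h):=\Gamma\big(\arcsin h-\tfrac\pi6\big),\qquad0\le h\le1.$$
For $h\le\frac12$ we have $V\le0$ and $|V'|\le\frac{\sqrt3}2$. For $\frac\pi6<\psi<\frac\pi3$ we have $V'(\sin\psi)=\frac32\cos2\psi/\cos\psi$, and $V=0$ for $h\ge\frac{\sqrt3}2$. So $V'<-\frac{\sqrt3}2$ only on $(\sqrt{2/3},\sqrt3/2)$, where the integral of $-V'-\frac{\sqrt3}2$ is less than $0.015$. Consequently,
$$-\tfrac32\le V'\le\tfrac{\sqrt3}2,\qquad|V(h+\sigma)-V(h)|\le\tfrac{\sqrt3}2\sigma+0.015\quad(\sigma\ge0).\tag{3.12}$$

Fix a side. Place it on the horizontal axis, with its midpoint at the origin and $\Delta$ above it. For $c=(x,h)\in\Delta$ with $h\le1$, put $\xi:=\frac{\sqrt3}2x$ and $\Pi(c):=\xi V(h)$. The distances from $c$ to the left and right sides are
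$$y_{\rm l}(c)=\tfrac12(K-\tfrac32-h)+\xi,\qquad y_{\rm r}(c)=\tfrac12(K-\tfrac32-h)-\xi.\tag{3.13}$$
In particular $|\xi|\le\frac K2-\frac34$.

Let $Z$ be a trapezoid on this side, with centers $c=(x,h)$ and $c'=(x+w,h')$. The lower intersection point of the unit circles about $c$ and $c'$ lies at a depth $\sigma\ge0$ below the axis. The vectors from it to $c$ and $c'$ are $e(\pi-\psi)$ and $e(\psi')$, with $\psi,\psi'\in(0,\pi)$. Thus
$$c'-c=e(-\psi)+e(\psi'),\quad w=\cos\psi+\cos\psi',\quad h=\sin\psi-\sigma,\quad h'=\sin\psi'-\sigma.$$
Put $u:=\psi-\frac\pi6$, $u':=\psi'-\frac\pi6$, and $\lambda(Z):=\min\{1,u^2+u'^2+\sigma\}$. In the standard covering $\lambda(Z)=0$.

**Theorem 3.5.** *There is an absolute constant $\kappa>0$ such that, for $K\ge5.9$,*
$$KE(Z)+\kappa K\lambda(Z)\le U(c,c')+\Pi(c')-\Pi(c).$$

*Proof.* We have $E(Z)=E_0-\sigma w$, where
$$E_0:=\tfrac w2\big(\sin\psi+\sin\psi'+\tfrac12\big)-\tau\le w\Big(\sqrt{1-w^2/4}+\tfrac14\Big)-\tau.\tag{3.14}$$

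*Case 1: $w\le\sqrt3/2$.* Then $E(Z)<-0.3019$. Each of $e(-\psi)$ and $e(\psi')$ makes an angle less than $\pi/6$ with at most one of the six vectors $\pm\nabla y_i$. Hence $|U(c,c')|\le2\mu K$. Since $|\Pi|\le\mu K/2$ and $3\mu<0.3015$, the claim follows.

From now on $w>\sqrt3/2$, so $\psi,\psi'<98^\circ$. The three gradients are $e(-\pi/6)$, $e(7\pi/6)$, and $e(\pi/2)$, and (3.4) gives
$$\begin{aligned}U(c,c')={}&(y_{\rm l}(c')-\tfrac12)_+\Gamma(u)+(y_{\rm r}(c)-\tfrac12)_+\Gamma(u')\\&+(h-\tfrac12)_+\Gamma(\tfrac\pi2-\psi)+(h'-\tfrac12)_+\Gamma(\tfrac\pi2-\psi').\end{aligned}$$
We claim that
$$U(c,c')\ge(y_{\rm l}(c')-\tfrac12)\Gamma(u)+(y_{\rm r}(c)-\tfrac12)\Gamma(u')-\eta,$$
with $\eta=\mu$ if $w<6/5$ and $\eta=0$ otherwise.

If $w<6/5$, at most one of $u,u'$ is negative and at most one of $\psi,\psi'$ exceeds $\pi/2$. Each of these costs at most $\mu/2$. If $w\ge6/5$, then $\psi,\psi'<79^\circ$, so the last two terms are nonnegative. If in addition $u<0$, then
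$$y_{\rm l}(c')\ge y_{\rm l}(c')-y_{\rm l}(c)=\cos u+\cos(\psi'+\tfrac\pi6)>\tfrac12,$$
so the positive part has no effect. The case $u'<0$ is symmetric. This proves the claim.

Using (3.13) we obtain
$$U(c,c')+\Pi(c')-\Pi(c)-KE(Z)\ge KM+M_1-\eta,\tag{3.15}$$
where $\xi,\xi'$ correspond to $c,c'$, and
$$\begin{aligned}M&:=\big(\tfrac12+\tfrac\beta K\big)\Gamma(u)+\big(\tfrac12+\tfrac{\beta'}K\big)\Gamma(u')-E_0,\\ \beta&:=\tfrac{\sqrt3}2w-\tfrac12\sin\psi'-\tfrac54,\qquad\beta':=\tfrac{\sqrt3}2w-\tfrac12\sin\psi-\tfrac54,\\ M_1&:=K\sigma w+\xi\big(\Gamma(u)-V(h)\big)-\xi'\big(\Gamma(u')-V(h')\big)+\tfrac\sigma2\big(\Gamma(u)+\Gamma(u')\big).\end{aligned}$$
Note that $\Gamma(u)=V(h+\sigma)$ and $\Gamma(u')=V(h'+\sigma)$.

*Case 2: $\sqrt3/2<w<6/5$.* The second bound in (3.12) gives $M_1\ge-0.015K$. Also $\eta<0.018K$ and $\beta,\beta'\in[-1,0]$. If $u,u'\ge0$, then $M\ge-E_0\ge\tau-1.26>0.039$. If one of them is negative, then $\sin\psi+\sin\psi'\le\frac32$, and $M\ge\tau-1.2-\mu/2>0.039$. So the right side of (3.15) exceeds $0.006K$.

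*Case 3: $w\ge6/5$.* Since $\xi<\xi'$, we cannot have $\xi>0>\xi'$. The first bound in (3.12) therefore gives
$$M_1\ge\sigma\Big[\tfrac65K-\big(\tfrac K2-\tfrac34\big)\tfrac{3+\sqrt3}2-\mu\Big]\ge0.015K\sigma.$$
It remains to bound $M$ below by a positive multiple of $u^2+u'^2$. Here $u,u'\in(-\frac\pi6,\frac\pi3)$, and $u+u'<\frac\pi3$ because $w>1$. Define
$$\begin{aligned}f(t)&:=\tfrac12\sin(\tfrac\pi3+2t)+\tfrac12\cos(\tfrac\pi6+t)+\tfrac t2-\tfrac{\sqrt3}2,&f_1(t)&:=\tfrac{\sqrt3}2\cos(\tfrac\pi6+t)-\tfrac34,\\ Q(t)&:=\tfrac{\sqrt3}2+\tfrac t2-\sin(\tfrac\pi3+t),&f_2(t)&:=\cos(\tfrac\pi3+t)-\tfrac12.\end{aligned}$$
Then
$$2E_0=f(u)+f(u')-Q(u+u'),\qquad\beta=f_1(u)+f_2(u'),\qquad\beta'=f_1(u')+f_2(u).$$
Both $f_1(t)$ and $f_2(t)$ have the sign of $-t$, and $|f_2(t)|\le|t|$. Since $2/K\le0.34$, we get
$$2M\ge P(u)+P(u')+Q(u+u')-0.51(uu')_+,\qquad P:=\Gamma-f+0.34f_1\Gamma.\tag{3.16}$$
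From $Q''(t)=\sin(\frac\pi3+t)$ we have $Q\ge0$ on $[-\frac\pi3,0]$ and $Q(t)\ge0.43t^2$ on $[0,\frac\pi3]$. We now show that
$$P(t)\ge-0.35t^2\ \text{ on }[0,\tfrac\pi3],\qquad P(-t)\ge2t^2\ \text{ on }[0,\tfrac\pi6].\tag{3.17}$$

On $[0,\frac\pi6]$ the function
$$(\Gamma-f)(t)=\tfrac14\sin(\tfrac\pi3+2t)-\tfrac12\cos(\tfrac\pi6+t)-\tfrac t2+\tfrac{\sqrt3}8$$
has a positive fourth derivative. It is therefore at least its Taylor polynomial $-\frac{\sqrt3}8t^2-\frac5{24}t^3$. Using $-f_1(t)\le\frac{\sqrt3}4t+\frac38t^2$ and (3.3), we find
$$P(t)\ge-t^2(0.327+0.113t-0.165t^2)\ge-0.35t^2.$$
On $[\frac\pi6,\frac\pi3]$ the function $P=-f$ is increasing, so this bound persists.

For $0\le t\le\frac\pi6$, the second derivative of $(\Gamma-f)(-t)$ is
$$3\sin(\tfrac\pi3+2t)+2\sin(\tfrac\pi3-2t)+\tfrac12\cos(\tfrac\pi6-t).$$
It is concave, and comparison at the endpoints shows that it is at least $4.76-3.2t$. With $f_1(-t)\le\frac{\sqrt3}4t$ and (3.3), this gives
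$$P(-t)\ge t^2\big(2.38-0.54t-0.111(1-\sqrt3t)\big)\ge2t^2.$$

Finally, insert (3.17) into (3.16):

- If $u,u'\ge0$, then $2M\ge0.08(u^2+u'^2)$.
- If $u,u'\le0$, then $2M\ge2(u^2+u'^2)-0.51uu'$.
- If $u>0>u'$ and $u+u'\le0$, then $2M\ge2u'^2-0.35u^2\ge0.8(u^2+u'^2)$.
- If $u>0>u'$ and $u+u'>0$, then $2M\ge0.08u^2+0.86uu'+2.43u'^2$.

Each of the four final quadratic forms is positive definite. The case $u'>0>u$ is symmetric. ∎

Now consider a corner quadrilateral $H$ whose center is at distance $\rho\le1$ from the vertex. Its distances to the adjacent sides are $h_1=\rho\sin(\frac\pi6+\theta)$ and $h_2=\rho\sin(\frac\pi6-\theta)$, where we may take $0\le\theta\le\frac\pi6$. Its distance to the third side is $d=K-\frac32-h_1-h_2$.

**Lemma 3.6.** *For $K\ge5.9$,*
$$KE(H)+\tfrac12(d-h_2)V(h_1)+\tfrac12(d-h_1)V(h_2)\le0,$$
*with equality only if $\rho=1$ and $\theta=0$.*

*Proof.* We have $E(H)=\frac{\sqrt3}4(\rho^2\cos2\theta+\rho\cos\theta-2)$, and both coefficients of $V$ lie in $[0,K/2]$. If $\rho\le\frac12$, then $V(h_i)\le0$ and $E(H)<0$.

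If $\rho>\frac12$, then $(1+\rho)\cos2\theta\ge\frac34$, whence
$$E(H)\le-\tfrac{\sqrt3}2\sin^2\theta-\tfrac{7\sqrt3}{16}(1-\rho)\cos\theta.$$
We have $V(\sin(\frac\pi6\pm\theta))=\pm\Gamma(\theta)$ and $V'\ge-\frac32$. So the two terms containing $V$ add up to at most
$$\tfrac12(h_1-h_2)\Gamma(\theta)+\tfrac34K(1-\rho)\cos\theta\le\tfrac{3\sqrt3}8\sin^2\theta+\tfrac34K(1-\rho)\cos\theta.$$
The result follows because $7\sqrt3/16>3/4$. ∎

### 3.5. Proof of Theorem 2.1.

*Small $m$.* For $m=1$ we have $s\le1$, with equality only for the circumscribed ball. For $m=2$, some ball contains two vertices, so $s\le2/\sqrt3$. For $m=4,5$, some ball contains two of the six vertices and side midpoints, so $s\le4/\sqrt3$. Thus (2.1) is strict for $m=2,4,5$.

If $m=3$ and $s\ge2$, each ball contains exactly one vertex. The centroid is at distance $s$ from the vertices, so $s=2$ and the centroid is interior to no ball. A ball containing it has the segment from the centroid to a vertex as a diameter. A neighborhood of the centroid is covered only if all three balls are of this form, which is the standard covering.

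*Summation.* Consider a generic covering with $K\ge5.9$. By Theorem 3.4 and (3.1), $U(\partial T)\le KD(T)$ for every triangle of the tiling. Orient the edge $(c,c')$ of each trapezoid counterclockwise along $\partial\Delta$. Antisymmetry gives
$$\sum_ZU(c,c')=\sum_TU(\partial T)\le K\sum_TD(T).$$
Now sum Theorem 3.5 over all trapezoids. The terms in $\Pi$ telescope along each side. By (3.13), what remains at each corner is exactly the pair of terms containing $V$ in Lemma 3.6. Hence
$$K\sum E(Z)+K\sum E(H)\le\sum_ZU(c,c')\le K\sum D(T),$$
and (3.2) gives (2.1).

*General coverings.* Let $m\ge6$ and suppose that $s(s+1)/2\ge m$, so that $K\ge6$. Projecting the centers onto $\Delta$ preserves the covering. Perturbing them slightly and rescaling gives generic coverings by $m$ unit balls of triangles converging to $\Delta$. In the limit we obtain (2.1), so $s(s+1)/2=m$.

*Equality.* In this situation the difference between the two sides of every tile inequality tends to zero. Pass to a subsequence with fixed combinatorics. Since $U_y(\partial T)\le6\mu(y(O)+\frac12)$, each limit triangle has $D(T)\le6\mu$ and is nondegenerate. By continuity and Theorem 3.4, it is equilateral of side $\sqrt3$.

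By Theorem 3.5, each limit trapezoid is a rectangle with base $\sqrt3$ and height $\frac12$. By Lemma 3.6, each corner has $\rho=1$ and $\theta=0$. So $s$ is an integer, and the inner triangle at distance $\frac12$ from $\partial\Delta$ is tiled edge-to-edge by equilateral triangles of side $\sqrt3$. The $m$ projected centers are therefore those of the standard covering. They are interior points, so the projection moved none of them. Conversely, the standard covering gives equality. ∎

## 4. Asymptotic behavior of the optimal radius.

In this section we prove Theorem 2.3. Let $N(L)$ be the least number of unit balls covering the dilated set $LA$, and put
$$\mathcal E(L):=2\tau N(L)-L^2\operatorname{Vol}(A)-\tfrac14L\operatorname{Per}(A).$$
The hexagonal tiling gives $\mathcal E(L)\le CL$. Here and below, constants may depend on $A$. For $L=1/r_m(A)$ we have $N(L)\le m$. Kershner's theorem, in the form $2\tau m\,r_m(A)^2\to\operatorname{Vol}(A)$, gives
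$$\Lambda_m(A)=(1+o(1))\,\frac{2\tau m-L^2\operatorname{Vol}(A)}{4\tau L}.$$
Thus (a) follows from $\mathcal E(L)\ge-o(L)$. For (b) we may assume that $\mathcal E(L)=o(L)$ along a sequence. Given (a), part (c) follows from $\mathcal E(L)\le o(L)$ for all large $L$, by solving for $L$ in terms of $m$.

We will use that a triangle of circumradius at most one lies within $C\sqrt{D(T)}$ of an equilateral triangle of side $\sqrt3$. This follows from $\operatorname{Vol}(T)=\frac12R^2\sum\sin2\gamma_j$.

### 4.1. The lower bound.

For the upper half-plane, with height function $y$, define
$$U_0(c,c'):=\tfrac12\sum_{\varphi\in\{-\pi/6,\,7\pi/6\}}\big(F_\varphi(c-c')-F_\varphi(c'-c)\big).$$
For a function $\chi$ on the plane, $\chi U_0$ denotes $U_0$ multiplied by the value of $\chi$ at the midpoint of the edge.

**Lemma 4.1.** *For triangles $T$ of circumradius at most one, and trapezoids $Z$ as in Lemma 3.1 on the horizontal axis,*
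$$U_0(\partial T)\le D(T),\qquad E(Z)+\kappa\lambda(Z)\le U_0(c,c').$$
*Moreover, if $y_T$ is the height of the centroid of $T$, then $((y-y_T)U_0)(\partial T)\ge-C\sqrt{D(T)}$.*

*Proof.* For the first inequality, add a constant $t$ to the affine function in Theorem 3.4, divide by $t$, and let $t\to\infty$. For the second, divide Theorem 3.5 by $K$ and let $K\to\infty$ with $Z$ fixed.

The function $U_0$ is bounded, and is Lipschitz near edges of length $\sqrt3$. So it suffices to show that the last expression is nonnegative for equilateral triangles of side $\sqrt3$. It is invariant under translations and half-turns, so we may take the vertices $e(\theta-\frac\pi6+\frac{2\pi j}3)$ with $|\theta|\le\frac\pi6$. It then equals
$$\tfrac{\sqrt3}4\Gamma(\theta)\big(\cos(\theta-\tfrac\pi6)+\cos(\theta+\tfrac{7\pi}6)\big)=\tfrac{\sqrt3}4\Gamma(\theta)\sin\theta\ge0.\qquad∎$$

*Proof of Theorem 2.3(a).* Choose points on $\partial(LA)$, including the corners, with spacing comparable to $L^{1/3}$. Moving them inward by $O(L^{-1/3})$ gives a polygonal region $A_L\subset LA$ with $n=O(L^{2/3})$ sides. Its angles stay away from $0$ and $2\pi$, and nonadjacent sides are at distance at least $L^{1/3}/C$. Its area and perimeter differ from those of $LA$ by $o(L)$.

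Cover $A_L$ with the least possible number of unit balls, which is at most $N(L)$. By minimality, every unit ball in the plane contains a bounded number of centers. Outside bounded neighborhoods of the vertices, reflect each exterior center in the nearest side. This preserves the covering. After an arbitrarily small perturbation and rescaling, the centers are in general position.

The Delaunay cells of a covering have diameter at most two, so the construction of Lemma 3.1 is local. Using reflection in the nearby side, it tiles $A_L$ by triangles and trapezoids, except for bounded neighborhoods of the vertices. The same count of angles gives
$$\mathcal E(L)\ge\sum D(T)-\sum E(Z)-o(L).\tag{4.1}$$
There are $O(L)$ trapezoids, so $\sum D(T)=O(L)$.

Let $\ell:=L^{1/6}$. On each side place a rectangle of height $\ell$ inside $A_L$, leaving out a length $C\ell$ at each end so that the rectangles are well separated. Use the coordinates and the function $U_0$ of that side. Put $\chi:=1-y/\ell$ in each rectangle and $\chi:=0$ elsewhere.

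For a triangle inside a rectangle, Lemma 4.1 gives
$$(\chi U_0)(\partial T)\le D(T)+C\sqrt{D(T)}/\ell.$$
There are $O(L\ell)$ such triangles, so by the Cauchy–Schwarz inequality the last terms add up to $O(L/\sqrt\ell)$. Triangles meeting the lateral sides of the rectangles contribute $O(n\ell)$. The other triangles meeting their top sides contribute $O(L/\ell)$. On all but $O(n\ell)$ trapezoids we have $\chi=1-O(1/\ell)$. Antisymmetry therefore gives
$$\sum_ZU_0(c,c')\le\sum D(T)+o(L).$$
Combining this with (4.1) and Lemma 4.1, we obtain
$$\mathcal E(L)\ge\kappa\sum\lambda(Z)-o(L),\tag{4.2}$$
which proves (a). ∎

### 4.2. The case of equality.

*Proof of Theorem 2.3(b).* Suppose that $\mathcal E(L)=o(L)$ along a sequence. By (4.2) and the Cauchy–Schwarz inequality, $\sum\sqrt{\lambda(Z)}=o(L)$. Since $|E(Z)|\le C\sqrt{\lambda(Z)}$, inequality (4.1) gives $\sum D(T)=o(L)$.

Fix $\Psi\in C_c^\infty(\mathbb R^2)$. For $c'-c=e(\alpha)+e(\beta)$, define the antisymmetric complex-valued function
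$$W(c,c'):=\nabla\Psi\Big(\frac{c+c'}{2L}\Big)\cdot\big(\exp(6\mathrm i\alpha)\,e(\alpha)+\exp(6\mathrm i\beta)\,e(\beta)\big).$$
To estimate $W(\partial T)$, expand $\nabla\Psi(\cdot/L)$ at the centroid of $T$.

By (3.5), the constant term gives a sum of increments of a smooth function over the arcs $I_j$. It is $O(\sum b_j)$, hence $O(D(T))$ by (3.7).

The linear term vanishes for an equilateral triangle of side $\sqrt3$. Indeed, all six exponential factors then coincide, and the midpoint rule integrates the gradient of a quadratic polynomial exactly. In general this term is therefore $O(\sqrt{D(T)}/L)$. The remainder is $O(L^{-2})$.

There are $O(L^2)$ triangles, so $\sum_TW(\partial T)=o(L)$. By antisymmetry, $\sum_ZW(c,c')=o(L)$ as well, since the neighborhoods of the vertices contribute $O(n)$.

For a trapezoid with base $w$ on a side of direction $e(\vartheta)$,
$$W(c,c')=-w\exp(6\mathrm i\vartheta)\,\nabla\Psi\Big(\frac{c+c'}{2L}\Big)\cdot e(\vartheta)+O\big(\sqrt{\lambda(Z)}\big).$$
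Summing, dividing by $L$, and passing to the limit gives
$$\int_{\partial A}\exp(6\mathrm i\vartheta)\,d\Psi=0,$$
where $\vartheta$ is now the tangent angle of $\partial A$. Since $\Psi$ is arbitrary, $\exp(6\mathrm i\vartheta)$ is constant on each boundary curve. This proves (b). ∎

### 4.3. Construction of asymptotically optimal coverings.

The sides of $LA$ are in general not at the right distances from the rows of a hexagonal lattice. We correct this by a deformation that preserves area to first order.

*Proof of Theorem 2.3(c).* Take a hexagonal lattice of spacing $\sqrt3$ with rows parallel to the sides of $A$. Move the $j$th side of $LA$ outward by $\delta_j\in[0,\frac32)$, so that it lies at distance $\frac12$ beyond a row. Call the resulting region $A'$. Let $t:=L^{4/5}$, and let $A''$ be $A'$ with the balls of radius $2t$ about the vertices of $LA$ removed.

For each side, consider its part at distance at least $t$ from the vertices. Choose a smooth cutoff $\chi_j$ equal to one on a $t/C$-neighborhood of this part, with pairwise disjoint supports and $|\nabla^i\chi_j|\le Ct^{-i}$ for $i\le3$. Let $x_j$ be the coordinate along the side, with origin on the side and the region on its left. Put
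$$\Phi:=\mathrm{id}+\nabla^\perp\sum_j\delta_jx_j\chi_j,\qquad\nabla^\perp:=(-\partial_2,\partial_1).$$
The displacement $\Phi-\mathrm{id}$ is divergence free. Its first derivatives are $O(L^{-3/5})$ and its second derivatives are $O(L^{-7/5})$. Thus $\Phi$ is a diffeomorphism with $\det D\Phi=1+O(L^{-6/5})$. Near the straight parts of $\partial A''$ it is the inward translation by $\delta_j$. Hence $LA$ consists of $\Phi(A'')$ and one piece of perimeter $O(t)$ at each vertex.

Take as centers the images under $\Phi$ of the lattice points of $A'$ within distance two of $A''$. Under a linear map $I+B$, the circumradius of a lattice triangle becomes $1+\frac12\operatorname{tr}B+O(\|B\|^2)$. The strips of width $\frac12$ along the sides are only translated. So balls of radius $1+O(L^{-6/5})$ about these centers cover $\Phi(A'')$.

The hexagonal cells of the chosen lattice points extend, on average, a distance $\frac34-\frac12=\frac14$ beyond each side. Their total area is
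$$\operatorname{Vol}(A'')+\tfrac14L\operatorname{Per}(A)+O(t)=\operatorname{Vol}(\Phi(A''))+\tfrac14L\operatorname{Per}(A)+O(L^{4/5}).$$
Each remaining piece can be covered by cells of a hexagonal tiling with excess area $O(t)$. Every cell has area $2\tau$. Finally, rescaling to unit radius changes $L$ by $O(L^{-1/5})$, and hence the area by $O(L^{4/5})$. We conclude that $\mathcal E(L)\le CL^{4/5}$ for all large $L$. ∎

## 5. Conclusions and future works.

Theorem 2.1 provides instances of the covering problem of arbitrarily large size whose global solution is known and unique. These can serve as benchmarks for numerical methods such as those of [2, 3]. For every other $m$ it gives an explicit lower bound for the triangle, which by Theorem 2.3(c) differs from the optimal radius by $o(1/m)$.

We have not determined the exact optimum for the triangle when $m$ is not triangular. For the square and the ball, we have shown that the lower limit of $\Lambda_m(A)$ exceeds $\operatorname{Per}(A)/(12\sqrt3)$, but not that $\Lambda_m(A)$ converges. Finding its limit would presumably require the optimal boundary cost for every orientation of the lattice, together with the cost of interfaces between differently oriented lattices.
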